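# Minimax Estimation of the Radius of Robust Feasibility for Uncertain Convex Programs with Gaussian Data Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the radius of robust feasibility of a convex program whose nominal affine coefficients are observed with Gaussian errors, independent across constraints and with a known common covariance. For every convex compact uncertainty set having the origin in its interior, we determine up to absolute constants the minimax error of estimating the radius, in the worst case over the convex constraint functions. In this worst case the radius is as hard to estimate as all the coefficients together. The proof also shows that, for every norm on a finite-dimensional space, the hardest convex hypothesis on a Gaussian mean has separation rate of the order of the expected norm of the noise. For linear programs with ball uncertainty, spherical errors and polynomially many constraints, we find the exponent of the minimax error.

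*2020 Mathematics Subject Classification.* 90C17, 90C25, 62C20, 60G15

*Keywords.* Uncertain convex program; Radius of robust feasibility; Minimax estimation; Gaussian width; Generic chaining

## 1. Introduction

Robust optimization, which goes back to Soyster [1], requires a decision to satisfy the constraints for all data in an uncertainty set (see the monograph [2]). The radius of robust feasibility measures how far this set can be dilated before no such decision remains. Goberna et al. [3, 4] computed it for linear programs with ball uncertainty, and Goberna et al. [5] treated convex polynomial constraints. Chuong and Jeyakumar [6] allowed a general convex compact uncertainty set $Z$ in linear programs. Li and Wang [7] did so for convex programs: the radius is the distance from the origin to an epigraphical set, measured by the Minkowski functional of $Z$. Conic and mixed-integer programs are treated in [8, 9]; see also the survey [10].

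These formulas take the nominal data as known. In applications the nominal data are usually estimates, and one needs to know how accurately they determine the radius. The obvious estimator substitutes the observations into the formula. This plug-in estimator can be far from optimal. For one linear constraint in $n$ variables, ball uncertainty and standard Gaussian errors, it errs by about $\sqrt n$, while a bias correction reduces the error to about $n^{1/4}$ (compare [11]). Bias correction also improves the estimation of the $\ell_1$-norm [12, 13]. It is therefore natural to ask which uncertainty sets allow such an improvement for all convex programs.

The closest earlier results belong to statistics. Juditsky and Nemirovski [14] studied distances to particular convex cones. Blanchard, Carpentier and Gutzeit [15] considered general convex hypotheses on a Gaussian mean in $\mathbb R^d$, and showed that the worst Euclidean separation rate is $\sqrt d$ up to a power of $\log d$. Nemirovski [16] and Koltchinskii and Zhilova [17] obtained lower bounds for classes of functionals that need not be convex, again in the Euclidean setting. We know of no sharp lower bound for a general norm.

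We show that no uncertainty set allows more than a constant-factor improvement. With $q$ constraints, independent identically distributed Gaussian error vectors and confidence $1-\varepsilon\ge3/4$, the minimax error in the worst case over the constraint functions has order
$$\omega+\kappa\sqrt{\log(q/\varepsilon)}.$$
Here $\omega$ is the expected norm of an error vector, in a norm determined by $Z$, and $\kappa$ is its largest standard deviation along a functional of dual norm one. For symmetric $Z$ this norm is the Minkowski functional. The constants are absolute. The same argument removes the logarithmic gap in [15] and extends that result to all norms. For linear programs with ball uncertainty, spherical errors and $n^{\beta}$ constraints, we show that the order of the plug-in error can be improved when $\beta<1$ and cannot be improved when $\beta>1$.

The main step is Lemma 2.8. It thins an arbitrary finite set to a subset of much smaller Gaussian width, while hiding the thinning from a noisy observer. Its proof combines Talagrand's majorizing measure theorem [18] with two ideas from information theory: soft covering [19, 20], in the layered form found in [21], and the blowing-up method [22].

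Section 2 describes the model and establishes the auxiliary results. Section 3 contains the two main theorems, their consequences and examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_d$ for the closed unit ball of $\mathbb R^d$, and $\gamma$ for the standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change from line to line. The support function and the Gaussian width of a nonempty bounded set $T\subset\mathbb R^d$ are
$$h_T(u):=\sup_{t\in T}\langle t,u\rangle,\qquad w(T):=\int h_T\,d\gamma .$$
The total variation distance is $\mathrm{TV}(P,Q):=\sup_B|P(B)-Q(B)|$. By the Cauchy–Schwarz inequality,
$$Q(B)^2\le P(B)\int\Big(\frac{dQ}{dP}\Big)^2dP,\qquad 4\,\mathrm{TV}(P,Q)^2\le\int\Big(\frac{dQ}{dP}\Big)^2dP-1. \tag{1}$$

Let $Z\subset\mathbb R^{n+1}$ be convex and compact with $0\in\operatorname{int}Z$, and let $\phi_Z(u):=\inf\{s>0:u\in sZ\}$. Let $\bar f$ and $\bar g_j$, $j\in J:=\{1,\dots,q\}$, be real-valued convex functions on $\mathbb R^n$. For nominal data $\theta_j=(\bar a_j,\bar b_j)$ and $\alpha\ge0$, the robust counterpart is
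$$(\mathrm{RP}_\alpha)\qquad\min_{x\in\mathbb R^n}\ \bar f(x)\quad\text{s.t.}\quad\bar g_j(x)+a_j^\top x-b_j\le0,\quad\forall(a_j,b_j)\in\theta_j+\alpha Z,\ j\in J.$$
Put $\bar g:=(\bar g_j)_{j\in J}$, and let $\Theta(\bar g)$ be the set of all $\theta=(\theta_j)_{j\in J}$ for which $(\mathrm{RP}_0)$ is feasible.

**Definition 2.1.** For $\theta\in\Theta(\bar g)$, the *radius of robust feasibility* is $\rho(\theta):=\sup\{\alpha\ge0:(\mathrm{RP}_\alpha)\text{ is feasible}\}$. For other $\theta$ we set $\rho(\theta):=0$.

By [7, Theorem 3.1], every $\theta\in\Theta(\bar g)$ satisfies
$$\rho(\theta)=\inf\Big\{\phi_Z(-e):e\in\operatorname{conv}\bigcup_{j\in J}(\operatorname{epi}\bar g_j^*+\theta_j)\Big\}, \tag{2}$$
where $\bar g_j^*$ is the conjugate function.

Throughout, $Z$ and $\bar g$ are known, $\theta$ is unknown, and we observe
$$\hat\theta_j=\theta_j+\Gamma\xi_j,\qquad j\in J.$$
The $\xi_j$ are independent standard Gaussian vectors, and $\Gamma$ is a known nonzero $(n+1)\times(n+1)$ matrix. It may be singular, so that some coefficients are observed exactly. An estimator is a possibly randomized measurable function of $\hat\theta$. The *plug-in estimator* is $\rho(\hat\theta)$.

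**Definition 2.2.** The *minimax error* $\Delta_\varepsilon(\bar g)$ is the infimum of the numbers $\Delta\ge0$ for which some estimator $\hat\rho$ satisfies
$$\mathbb P_\theta\big(|\hat\rho-\rho(\theta)|>\Delta\big)\le\varepsilon\qquad\text{for all }\theta\in\Theta(\bar g).$$

Define
$$t(x):=\frac{(x,-1)}{h_Z(x,-1)},\qquad\psi_Z(u):=\sup_{x\in\mathbb R^n}|\langle t(x),u\rangle|.$$
The vectors $t(x)$ are bounded and span $\mathbb R^{n+1}$, so $\psi_Z$ is a norm. If $Z=-Z$, then $\psi_Z=\phi_Z$, because the multiples of the vectors $(x,-1)$ are dense. Our bounds involve the two numbers
$$\omega:=\mathbb E\,\psi_Z(\Gamma\xi_1),\qquad\kappa:=\max_{\|u\|\le1}\psi_Z(\Gamma u)=\sup_x\|\Gamma^\top t(x)\|.$$

**Lemma 2.3.** *Define the margin of constraint $j$ at $x$ by*
$$m_j(x):=-\frac{\bar g_j(x)}{h_Z(x,-1)}-\langle t(x),\theta_j\rangle .$$
*Then $\rho(\theta)=\max\{0,\sup_x\min_jm_j(x)\}$. In particular, $|\rho(\theta)-\rho(\theta')|\le\max_j\psi_Z(\theta_j-\theta'_j)$.*

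*Proof.* Maximizing each constraint over $\theta_j+\alpha Z$ shows that $x$ is feasible for $(\mathrm{RP}_\alpha)$ exactly when $\alpha\le\min_jm_j(x)$. Both assertions follow. □

The next lemma is Le Cam's method of two priors.

**Lemma 2.4.** *Let $\pi_0,\pi_1$ be probability measures on $\Theta(\bar g)$ such that $\rho\le r_0$ almost surely under $\pi_0$ and $\rho\ge r_1$ almost surely under $\pi_1$. If the resulting laws of $\hat\theta$ are at total variation distance less than $1/2$, then $\Delta_\varepsilon(\bar g)\ge(r_1-r_0)/2$ for all $\varepsilon\le1/4$.*

*Proof.* For an estimator with smaller error, the event $\{\hat\rho>(r_0+r_1)/2\}$ would have probability at most $1/4$ under the first law and at least $3/4$ under the second. □

We use the following standard facts. The first two can be found in [23], and the third is a direct calculation.

**Lemma 2.5.**

(i) *If $F$ is $1$-Lipschitz, then $\gamma\{F>\int F\,d\gamma+s\}\le e^{-s^2/2}$ for $s\ge0$.*

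(ii) *If $D$ is closed and $\gamma(D)\ge1/2$, then $\gamma\{u:\operatorname{dist}(u,D)>s\}\le e^{-s^2/2}$ for $s\ge0$.*

(iii) *If $P=N(u,I)$ and $Q=N(v,I)$, then $\int(dQ/dP)^2dP=e^{\|u-v\|^2}$.*

A sequence $(\mathcal A_l)_{l\ge0}$ of successively finer partitions of $T$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$. Let $A_l(t)$ be the cell of $\mathcal A_l$ containing $t$, and put
$$\gamma_2(T):=\inf_{(\mathcal A_l)\text{ admissible}}\ \sup_{t\in T}\ \sum_{l\ge0}2^{l/2}\operatorname{diam}A_l(t).$$
The infimum is attained when $T$ is finite.

**Lemma 2.6.** [18, Theorem 2.4.1] *There is an absolute constant $L\ge1$ such that $L^{-1}\gamma_2(T)\le w(T)\le L\gamma_2(T)$ for every nonempty finite $T\subset\mathbb R^d$.*

In the rest of this section, $G$ and $\xi$ are independent standard Gaussian vectors in $\mathbb R^d$. The next lemma shows that a rare event for a noisy observation stays rare, even if it is chosen from a long list with knowledge of the signal.

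**Lemma 2.7.** *Let $Y=\delta G+\xi$ with $\delta>0$. Let $B_1,\dots,B_N$ be Borel sets with $\mathbb P(Y\in B_i)\le p$, where $p>0$, and let $I\in\{1,\dots,N\}$ be a measurable function of $G$. Then, for every $s>0$,*
$$\mathbb P(Y\in B_I)\le Ne^{-s^2/2}+\sqrt{2p}\;e^{\delta^2s^2/2}.$$

*Proof.* The function $f_i(u):=\mathbb P(\delta u+\xi\in B_i)$ is continuous. By Markov's inequality, the set $D_i:=\{f_i\le2p\}$ satisfies $\gamma(D_i)\ge1/2$. By Lemma 2.5(ii), outside an event of probability at most $Ne^{-s^2/2}$ the vector $G$ lies within distance $s$ of every $D_i$. In that case (1) and Lemma 2.5(iii) give $f_i(G)^2\le2p\,e^{\delta^2s^2}$ for all $i$. It remains to note that $\mathbb P(Y\in B_I)=\mathbb Ef_I(G)$. □

For a probability measure $\nu$ on $\mathbb R^d$, let $P_\nu$ be the law of $\delta U+\xi$, where $U\sim\nu$ is independent of $\xi$.

**Lemma 2.8.** *There are absolute constants $\delta\in(0,1)$ and $c,C>0$ with the following property. If $T\subset\mathbb B_d$ is finite and $w:=w(T)\ge C$, then there are a nonempty set $T'\subset T$ and a probability measure $\nu$ such that*
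$$w(T')\le\frac w8,\qquad\nu\Big\{h_{T'}<\frac{7w}8\Big\}\le e^{-cw^2},\qquad\mathrm{TV}(P_\nu,P_\gamma)\le e^{-cw^2}.$$

*Proof.* Fix an integer $k\ge1$ with $6L^22^{-k/2}\le1/16$, and put $\delta:=2^{-k/2}$. Let $m$ be the largest integer with $28L\,2^{m/2}\le w/16$. Then $2^m\ge cw^2$, and $m\ge0$ if $C$ is large. By Lemma 2.6, there is an admissible sequence with
$$\sum_{l\ge0}2^{l/2}\operatorname{diam}A_l(t)\le Lw\qquad\text{for all }t\in T. \tag{3}$$
Put $l_0:=k+m$, and choose $l_1\ge l_0$ such that $\mathcal A_{l_1}$ consists of singletons. For $l\ge l_0$ let
$$s_l:=\delta^22^l=2^{l-k},\qquad M_l:=\lceil e^{8s_l}\rceil\le e^{9s_l}.$$
With $\eta:=e^{-2^m}$ we have $\sum_{l\ge l_0}e^{-s_l}\le2\eta$.

*Step 1. The observation reveals little about each cell.* Let $t^*(G)$ be the almost surely unique maximizer of $\langle t,G\rangle$ over $T$, and let $\mu$ be its law. Put $Y:=\delta G+\xi$. For $t$ in the support of $\mu$, define
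$$R_l(t,y):=\frac{\mathbb P(t^*(G)\in A_l(t)\mid Y=y)}{\mu(A_l(t))}.$$
By Bayes' formula, $R_l(t,\cdot)$ is the density, with respect to $P_\gamma$, of the law of $Y$ given $t^*(G)\in A_l(t)$. For fixed $y$, the functions $R_l(\cdot,y)$ form a martingale of mean one under $\mu$ along the partitions $\mathcal A_l$.

Each cell of $\mathcal A_l$ of positive $\mu$-measure determines the set $\{y:R_l(t,y)>e^{6s_l}\}$, whose $P_\gamma$-measure is at most $e^{-6s_l}$. Apply Lemma 2.7 to these sets with $s^2=4\cdot2^l$. This gives
$$\mathbb P\big(R_l(t^*(G),Y)>e^{6s_l}\big)\le2^{2^l}e^{-2\cdot2^l}+\sqrt2\,e^{-3s_l+2s_l}\le3e^{-s_l}.$$
Hence
$$\mathbb P\big(R_l(t^*(G),Y)>e^{6s_l}\text{ for some }l\in[l_0,l_1]\big)\le6\eta. \tag{4}$$

*Step 2. A random tree.* Start with a root at level $l_0-1$, labelled $T$. For $l=l_0,\dots,l_1$, give every node at level $l-1$ exactly $M_l$ children. If the parent has label $A$, label its children independently by cells $A'\in\mathcal A_l$ contained in $A$, choosing $A'$ with probability $\mu(A')/\mu(A)$. Each leaf is then labelled by a point of $T$ with law $\mu$.

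Let $T'$ be the set of leaf labels. Define $\nu$ by choosing a leaf uniformly, reading its label $t$, and drawing from the law of $G$ given $t^*(G)=t$. Below, $\mathbf E$ denotes expectation over the labels. By construction,
$$\mathbf E\,\nu=\gamma,\qquad\text{and}\qquad h_{T'}=h_T\quad\nu\text{-almost surely}. \tag{5}$$

*Step 3. The width of $T'$.* The number of nodes at level $l$ is at most
$$\exp\Big(9\sum_{i=l_0}^{l}s_i\Big)\le e^{18s_l}\le2^{2^{l-k+5}}.$$
Thus $T'$ meets at most $2^{2^{l-k+5}}$ cells of $\mathcal A_l$ for every $l\ge l_0$. We obtain an admissible sequence for $T'$ by taking the trivial partition at the indices $i<m+5$, and the restriction of $\mathcal A_{i+k-5}$ at the indices $i\ge m+5$. By (3),
$$\gamma_2(T')\le2\sum_{i<m+5}2^{i/2}+2^{(5-k)/2}Lw\le28\cdot2^{m/2}+6\delta Lw.$$
Lemma 2.6 and the choice of $k$ and $m$ give $w(T')\le w/8$ for every realization of the tree.

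*Step 4. The law of the observation.* Put
$$\widetilde R(t,y):=R_{l_1}(t,y)\,\mathbf 1\{R_l(t,y)\le e^{6s_l}\text{ for all }l\in[l_0,l_1]\}.$$
Let $\Lambda(y)$ and $\widetilde\Lambda(y)$ be the averages of $R_{l_1}(\cdot,y)$ and $\widetilde R(\cdot,y)$ over the leaves. Then $\Lambda=dP_\nu/dP_\gamma$ and $\mathbf E\Lambda(y)=1$. Since $R_{l_1}$ is the density of $(t^*(G),Y)$ with respect to $\mu\otimes P_\gamma$, inequality (4) says that
$$\int\mathbf E(\Lambda-\widetilde\Lambda)\,dP_\gamma\le6\eta. \tag{6}$$

Fix $y$. The variance of $\widetilde\Lambda(y)$ is the average, over ordered pairs of leaves, of the covariance of their two values of $\widetilde R$. This covariance is zero if the last common ancestor is the root. Suppose that the last common ancestor is at level $l\in[l_0,l_1]$. The proportion of such pairs is at most $1/M_l$. Given the ancestor's label, the two values are independent, and each has conditional mean at most $R_l\mathbf 1\{R_l\le e^{6s_l}\}$. Their covariance is therefore at most $e^{6s_l}\int R_l(\cdot,y)\,d\mu=e^{6s_l}$. Consequently,
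$$\operatorname{Var}\widetilde\Lambda(y)\le\sum_{l\ge l_0}e^{-2s_l}\le4\eta^2.$$
Since $|\Lambda-1|\le(\Lambda-\widetilde\Lambda)+|\widetilde\Lambda-\mathbf E\widetilde\Lambda|+\mathbf E(\Lambda-\widetilde\Lambda)$, this bound and (6) yield
$$\mathbf E\,\mathrm{TV}(P_\nu,P_\gamma)\le7\eta .$$

Finally, (5) and Lemma 2.5(i) give $\mathbf E\,\nu\{h_{T'}<7w/8\}\le e^{-w^2/128}$. Some realization therefore satisfies
$$\mathrm{TV}(P_\nu,P_\gamma)+\nu\{h_{T'}<7w/8\}\le7e^{-2^m}+e^{-w^2/128}.$$
For suitable $c$ and $C$, the right-hand side is at most $e^{-cw^2}$. □

## 3. Main Results

We begin with the minimax error for an arbitrary uncertainty set. The constants below do not depend on $n$, $q$, $Z$, $\Gamma$ or $\varepsilon$.

**Theorem 3.1.** *Let $Z\subset\mathbb R^{n+1}$ be convex and compact with $0\in\operatorname{int}Z$, and let the data be observed with Gaussian errors as in Section 2.*

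(i) *For $0<\varepsilon\le1/4$,*
$$c\Big(\omega+\kappa\sqrt{\log(q/\varepsilon)}\Big)\le\sup_{\bar g}\Delta_\varepsilon(\bar g)\le\omega+\kappa\sqrt{2\log(q/\varepsilon)}, \tag{7}$$
*where the supremum is over all $q$-tuples of real-valued convex functions. The plug-in estimator achieves the upper bound for every $\bar g$.*

(ii) *If $\omega\ge C\kappa$, there are piecewise affine convex functions $\bar g_j$ and a number $r\ge c\omega$ with the following property. For every test of*
$$0<\rho(\theta)\le r\qquad\text{against}\qquad\rho(\theta)\ge4r,$$
*the two worst-case error probabilities add up to at least $1-e^{-c\omega^2/\kappa^2}$.*

*Proof.* Replacing $Z$ by $\kappa Z$ divides $\rho$, $\omega$ and $\kappa$ by $\kappa$. We may therefore assume that $\kappa=1$. Then
$$S:=\{\Gamma^\top t(x):x\in\mathbb R^n\}\subset\mathbb B_{n+1},$$
and we can fix $t_0\in S$ with $\|t_0\|\ge1/2$.

*The upper bound.* By Lemma 2.3, $|\rho(\hat\theta)-\rho(\theta)|\le\max_j\psi_Z(\Gamma\xi_j)$. The function $u\mapsto\psi_Z(\Gamma u)$ is $1$-Lipschitz. Lemma 2.5(i) and a union bound give the upper bound in (7).

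*Proof of (ii).* We have
$$\sup_{t\in S}|\langle t,u\rangle|\le|\langle t_0,u\rangle|+h_S(u)+h_S(-u),$$
so $\omega\le1+2w(S)$. As $\omega$ is large, there is a finite set $T\subset S$ with $w:=w(T)\ge\omega/3$. Take $\delta$, $T'$ and $\nu$ from Lemma 2.8, and define
$$D_0:=\Big\{u:h_{T'}(u)\le\frac w4,\ |\langle t_0,u\rangle|\le\frac w{64},\ \|u\|_\infty\le M\Big\},\qquad D_1:=\Big\{u:h_{T'}(u)\ge\frac{7w}8\Big\}.$$
The set $D_0$ is a nonempty polytope. If $M$ is large, Lemmas 2.5(i) and 2.8 show that $\gamma(D_0)$ and $\nu(D_1)$ are at least $1-e^{-cw^2}$. Hence the conditional measures $\nu_0:=\gamma(\cdot\mid D_0)$ and $\nu_1:=\nu(\cdot\mid D_1)$ satisfy
$$\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le3e^{-cw^2}. \tag{8}$$

Put $r:=\delta w/8$ and $v:=wt_0/(16\|t_0\|^2)$. Then $\langle t_0,v\rangle=w/16$ and $\|v\|\le w/8$. Define the first constraint and its unknown data by
$$\bar g_1(x):=\delta\max_{u'\in D_0}\langle\Gamma(u'-v),(x,-1)\rangle,\qquad\theta_1:=-\delta\Gamma u.$$
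Writing $t=\Gamma^\top t(x)$, we obtain
$$m_1(x)=\delta\big(\langle t,u\rangle+\langle t,v\rangle-h_{D_0}(t)\big). \tag{9}$$
For each $t\in T'\cup\{t_0\}$, choose $x_t$ with $\Gamma^\top t(x_t)=t$. For $j\ge2$, let $\theta_j:=0$, and let $\bar g_j$ be a negative constant such that $m_j(x_t)\ge4r$ at these finitely many points.

If $u\in D_0$, then (9) gives $m_1(x)\le\delta\|v\|\le r$ for all $x$. It also gives $m_1(x_{t_0})\ge\delta(w/16-w/32)>0$. Thus $0<\rho(\theta)\le r$ by Lemma 2.3.

If $u\in D_1$, choose $t\in T'$ with $\langle t,u\rangle\ge7w/8$. Since $h_{D_0}(t)\le w/4$,
$$m_1(x_t)\ge\delta\Big(\frac{7w}8-\frac w8-\frac w4\Big)=4r.$$
Thus $\rho(\theta)\ge4r$. In both cases the nominal program is strictly feasible.

The observation $\hat\theta_1=-\Gamma(\delta u-\xi_1)$ is a function of $\delta u-\xi_1$, and the other observations do not depend on $u$. By (8), drawing $u$ from $\nu_0$ or from $\nu_1$ gives laws of $\hat\theta$ at distance at most $3e^{-cw^2}$. After adjusting the constants, this proves (ii). By Lemma 2.4, it also proves
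$$\sup_{\bar g}\Delta_\varepsilon(\bar g)\ge c\,\omega\qquad\text{whenever }\omega\ge C. \tag{10}$$

*The logarithmic term.* Let $\bar g=0$. Let $u$ be the positive multiple of $t_0$ with
$$4\|u\|^2=\log\Big(1+\frac q{4\varepsilon}\Big)\ge\frac12\log\frac q\varepsilon .$$
Let all components of $\theta^{(0)}$ equal $-3\Gamma u$. For $i\in J$, obtain $\theta^{(i)}$ by changing the $i$th component to $-\Gamma u$. Lemma 2.3 gives
$$\rho(\theta^{(0)})\ge\tfrac32\|u\|,\qquad0<\rho(\theta^{(i)})\le\|u\|.$$
We may reveal the vectors $-3u+\xi_j$ or $-u+\xi_j$ to the estimator, since $\hat\theta$ is a function of them. Let $P_i$ be their joint law under $\theta^{(i)}$, and put $Q:=q^{-1}\sum_{i\in J}P_i$. By independence and Lemma 2.5(iii),
$$\int\Big(\frac{dQ}{dP_0}\Big)^2dP_0=1+\frac{e^{4\|u\|^2}-1}q=1+\frac1{4\varepsilon}.$$
Suppose that $\Delta_\varepsilon(0)<\|u\|/4$. Then, for some estimator, the event $B:=\{\hat\rho<5\|u\|/4\}$ satisfies $P_0(B)\le\varepsilon$ and $Q(B)\ge3/4$. By (1) we get $9/16\le\varepsilon+1/4\le1/2$, a contradiction. Therefore
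$$\Delta_\varepsilon(0)\ge c\sqrt{\log(q/\varepsilon)}. \tag{11}$$
If $\omega\ge C$, the lower bound in (7) follows from (10) and (11). If $\omega<C$, it follows from (11) alone. □

When $Z$ is symmetric, the result can be stated in terms of the Minkowski functional in (2).

**Corollary 3.2.** *Let $Z=-Z$, $0<\varepsilon\le1/4$ and $\Delta>0$. The least number $N\ge1$ of independent copies of $\hat\theta$ that allows the radius to be estimated within $\Delta$ with confidence $1-\varepsilon$, for every $\bar g$, equals*
$$1+\frac{\big(\mathbb E\,\phi_Z(\Gamma\xi_1)\big)^2+\big(\max_{\|u\|\le1}\phi_Z(\Gamma u)\big)^2\log(q/\varepsilon)}{\Delta^2}$$
*up to absolute constant factors.*

*Proof.* The sample mean is a sufficient statistic, and it follows the model of Section 2 with $\Gamma/\sqrt N$ in place of $\Gamma$. Apply (7) with $\psi_Z=\phi_Z$. □

The same construction settles two related problems.

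**Corollary 3.3.** *Let $Y\sim N(\theta,I_d)$ with $\theta\in\mathbb R^d$ unknown, and let $\xi\sim\gamma$.*

(i) *For every norm $\psi$ on $\mathbb R^d$ there is a nonempty closed convex set $E$ such that every test of $\theta\in E$ against $\operatorname{dist}_\psi(\theta,E)\ge c\,\mathbb E\psi(\xi)$ has worst-case error probabilities adding up to at least $1/2$. For every nonempty $E$, the separation $17\,\mathbb E\psi(\xi)$ allows a sum of at most $1/4$.*

(ii) *Let $X\subset\mathbb R^d$ be nonempty and bounded, and put $\omega_X:=\mathbb E\sup_{x\in X}|\langle x,\xi\rangle|$. There is a nonempty finite set $X'\subset X$ such that every estimator of the optimal value $h_{X'}(\theta)$ has worst-case mean absolute error at least $c\,\omega_X$. For every nonempty $X'\subset X$, the estimator $h_{X'}(Y)$ has mean absolute error at most $\omega_X$.*

*Proof.* For the upper bound in (i), reject when $\operatorname{dist}_\psi(Y,E)>8\,\mathbb E\psi(\xi)$ and use Markov's inequality. The upper bound in (ii) is immediate.

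For the lower bound in (i), let $X$ be the dual unit ball, so that $\omega_X=\mathbb E\psi(\xi)$. In both parts we may assume by scaling that $\sup_{x\in X}\|x\|=1$.

Suppose that $\omega_X\ge C$. As in the proof of Theorem 3.1, choose a finite $T\subset X$ with $w:=w(T)\ge\omega_X/3$, and apply Lemma 2.8. After conditioning, we obtain two priors for $\theta=\delta u$ whose laws of $Y$ are at distance less than $1/2$. Under the first, $h_{T'}(\theta)\le\delta w/4$. Under the second, $h_{T'}(\theta)\ge7\delta w/8$. The argument of Lemma 2.4 gives (ii) with $X':=T'$. In (i), the function $h_{T'}$ is $1$-Lipschitz with respect to $\psi$, so we may take $E:=\{h_{T'}\le\delta w/4\}$.

Suppose that $\omega_X<C$. Choose $x_0\in X$ with $\|x_0\|\ge1/2$. The means $0$ and $x_0/\|x_0\|$ give laws at distance less than $1/2$. Hence $E:=\{0\}$ and $X':=\{x_0\}$ suffice. □

**Remark 3.4.** (i) By Lemma 2.3, an estimate of all the data in the norm $\max_j\psi_Z(\cdot)$ gives an equally accurate estimate of the radius. The upper bound in (7) is a bound on the error of $\hat\theta$ itself in that norm. So, in the worst case, estimating the single number $\rho$ is as hard as estimating all $q(n+1)$ coefficients.

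(ii) For the Euclidean norm, Corollary 3.3(i) gives the order $\sqrt d$ without the logarithmic loss in [15]. For every norm, it shows that the plug-in bound $\mathbb E\psi(\xi)$ for $1$-Lipschitz functionals has optimal order in the worst case, even among convex functionals.

(iii) The lower bound in (7) concerns the worst $\bar g$. The function $\bar g_1$ constructed above may have very many affine pieces, and a particular program may be easier. Theorem 3.6 below addresses both points for the ball.

**Example 3.5.** Let $\Gamma=I$ and $d=n+1$. For the usual uncertainty sets, the two numbers in (7) are as follows.

| Uncertainty set $Z$ | Order of $\omega$ | $\kappa$ |
|---|---|---|
| Ball $\mathbb B_d$ | $\sqrt d$ | $1$ |
| Box $[-1,1]^d$ | $\sqrt{\log d}$ | $1$ |
| Ellipsoid $A\mathbb B_d$, $A$ invertible | $\Vert A^{-1}\Vert_F$ | $\Vert A^{-1}\Vert_{\mathrm{op}}$ |
| Budget set $\{\Vert z\Vert_\infty\le1,\ \Vert z\Vert_1\le k\}$, $1\le k\le d$ | $\sqrt{\log d}+d/k$ | $\max\{1,\sqrt d/k\}$ |

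We now turn to linear programs, that is, to $\bar g=0$, with ball uncertainty. Here the number of constraints decides whether bias correction helps.

**Theorem 3.6.** *Let $Z=\mathbb B_{n+1}$ and $\Gamma=\sigma I$ with $\sigma>0$. For every $\tau\in(0,1)$ there is $c_\tau>0$, depending only on $\tau$, such that*
$$\Delta_{1/4}(0)\ge c_\tau\sigma\Big(n^{1/4}+\sqrt{\min\{n,q^{1-\tau}\}}+\sqrt{\log2q}\Big). \tag{12}$$
*Moreover,*
$$\Delta_{1/4}(0)\le C\sigma\Big((n\log2q)^{1/4}+\sqrt{\min\{n,q\}}+\sqrt{\log2q}\Big). \tag{13}$$

*Proof.* By homogeneity, we may take $\sigma=1$. Let $\lambda$ range over the unit simplex of $\mathbb R^q$, and put $p(\lambda):=\|\sum_j\lambda_j\bar a_j\|$. For feasible nominal data, (2) becomes
$$\rho(\theta)=\min_\lambda\Big(p(\lambda)^2+\big(\textstyle\sum_j\lambda_j\bar b_j\big)_+^2\Big)^{1/2}. \tag{14}$$

*Proof of (13).* Write $\hat\theta_j=(\hat a_j,\hat b_j)$ and $\zeta_j:=\hat a_j-\bar a_j$. Define $\hat\rho$ by (14), with $\hat b_j$ in place of $\bar b_j$ and with $p(\lambda)$ replaced by
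$$\hat p(\lambda):=\Big(\big\|\textstyle\sum_j\lambda_j\hat a_j\big\|^2-n\|\lambda\|^2\Big)_+^{1/2}.$$
Let $\Pi$ be the orthogonal projection onto the span of the $\bar a_j$, and put
$$U:=\max_j\|\Pi\zeta_j\|,\qquad V:=\max_j|\hat b_j-\bar b_j|,\qquad W:=\max_{i,j}\big|\langle\zeta_i,\zeta_j\rangle-n\mathbf 1\{i=j\}\big|.$$
Expanding the square gives $|\hat p^2-p^2|\le2pU+W$ for all $\lambda$. Since $\hat p+p\ge\max\{p,|\hat p-p|\}$, it follows that $|\hat p-p|\le2U+\sqrt W$. Therefore
$$|\hat\rho-\rho|\le2U+V+\sqrt W.$$
By Lemma 2.5(i) and a union bound, $\mathbb E(2U+V)\le C(\sqrt{\min\{n,q\}}+\sqrt{\log2q})$. Each variable in the definition of $W$ is a sum of $n$ independent centered subexponential variables. Bernstein's inequality [23] and a union bound give $\mathbb EW\le C(\sqrt{n\log2q}+\log2q)$. Now (13) follows from Markov's inequality.

*Proof of (12).* It suffices to obtain each of the three terms separately. The last one is (11). In the two remaining constructions $x=0$ is feasible, so (14) applies.

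For the first term, put $r:=n^{1/4}/2$, $\bar b_1:=0$, and $\theta_j:=(0,r)$ for $j\ge2$. If $\bar a_1=0$, then $\rho=0$. If $\bar a_1$ is uniform on $\{\pm r/\sqrt n\}^n$, then $\rho\ge r/\sqrt2$. The likelihood ratio of the second law of $\hat\theta$ to the first has second moment $\cosh(r^2/n)^n\le e^{1/32}$. By (1) and Lemma 2.4, $\Delta_{1/4}(0)\ge cn^{1/4}$. This is the classical argument of [11].

For the middle term, put $m:=\lfloor\min\{n-1,q^{1-\tau}\}\rfloor$. We may assume that $m$ exceeds any given constant depending on $\tau$, since otherwise the first term suffices. Let
$$k:=\lceil24\log m\rceil,\qquad K:=\lfloor m/k\rfloor,\qquad N:=Kk\ge m/2.$$
Choose $\chi\in(0,1/2)$, depending only on $\tau$, so small that $2(e/\chi)^{\chi k}\le m^\tau$ for large $m$.

We use the Gilbert–Varshamov construction. Let $s$ be the least integer with $2^s>\sum_{i\le\chi k}\binom ki$. Then $2^s\le m^\tau$. Choose $z_1,\dots,z_k\in\mathbb F_2^s$ greedily so that no nonempty subfamily of at most $\chi k$ of them has sum zero. Put
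$$\mathcal C:=\big\{\big((-1)^{\langle z_i,y\rangle}\big)_{i\le k}:y\in\mathbb F_2^s\big\}.$$
If $v$ is uniform on $\mathcal C$, then
$$\mathbb E\prod_{i\in I}v_i=0\qquad\text{whenever }1\le|I|\le\chi k. \tag{15}$$

Split $\mathbb R^N$ into $K$ blocks of length $k$. For $v\in\mathcal C$, let $v^{(b)}\in\mathbb R^N$ equal $v$ in block $b$ and zero elsewhere. Fix $\eta\in(0,1)$, depending only on $\tau$, with $(2\eta^2)^\chi\le1/(2e)$. Set all $\bar b_j=0$. As coefficient vectors in $\mathbb R^{N+1}\subset\mathbb R^n$, take
$$\bar a_1:=-\eta(u,\sqrt N),\qquad\bar a_{b,v}:=\eta(Kv^{(b)},\sqrt N)\quad(1\le b\le K,\ v\in\mathcal C),$$
where $u=(u_1,\dots,u_K)\in\{\pm1\}^N$ is unknown. This uses at most $m^{1+\tau}\le q$ constraints. We repeat one of the $\bar a_{b,v}$ to obtain exactly $q$.

Under the first prior, $u$ is uniform on $\mathcal C^K$. Then
$$\tfrac12\bar a_1+\tfrac1{2K}\sum_b\bar a_{b,u_b}=0,$$
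so $\rho=0$.

Under the second prior, $u$ is uniform on $\{\pm1\}^N$. By Hoeffding's inequality, $\langle u_b,v\rangle\le k/2$ for all $b$ and all $v\in\mathcal C$, except with probability at most $m^2e^{-k/8}\le1/m$. On this event, the vector $(-u,\frac34\sqrt N)$ has inner product at least $\eta N/4$ with every coefficient vector. Its norm is $\frac54\sqrt N$, so (14) gives $\rho\ge\eta\sqrt N/5$.

The observations depend on $u$ only through the $K$ blocks of $\eta u+\xi$, where $\xi$ is standard Gaussian. These blocks are independent under both priors. For one block $y$, the likelihood ratio of the first law to the second is
$$\mathbb E_v\prod_{i=1}^k\big(1+v_i\tanh(\eta y_i)\big).$$
Under the second law, the variables $\tanh(\eta y_i)$ are independent and centered, with variance at most $2\eta^2$. Expanding the product and using (15), we see that this ratio has second moment at most
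$$1+2^k(2\eta^2)^{\chi k}\le1+e^{-k}.$$
For all the blocks together, the second moment is at most $(1+e^{-k})^K$, which tends to $1$ as $m\to\infty$. Conditioning the second prior on the event above changes the total variation distance by at most $1/m$. By (1) and Lemma 2.4, $\Delta_{1/4}(0)\ge\eta\sqrt N/10\ge c_\tau\sqrt m$. □

**Corollary 3.7.** *In the setting of Theorem 3.6, let $q=\lceil n^\beta\rceil$ with $\beta\ge0$ fixed. As $n\to\infty$,*
$$\Delta_{1/4}(0)=\begin{cases}\sigma n^{1/4+o(1)},&0\le\beta\le1/2,\\ \sigma n^{\beta/2+o(1)},&1/2\le\beta\le1.\end{cases}$$
*For $\beta>1$, the error $\Delta_{1/4}(0)$ has exact order $\sigma\sqrt n$, with constants depending on $\beta$.*

*Proof.* For $\beta\le1$, apply (12) with arbitrarily small $\tau$ and compare with (13). For $\beta>1$, choose $\tau$ with $\beta(1-\tau)\ge1$. □

The last example compares these rates with the plug-in estimator.

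**Example 3.8.** In the setting of Corollary 3.7, take $\theta_1=0$ and $\theta_j=(0,M)$ for $j\ge2$, where $M>0$. The true radius is zero. As $M\to\infty$, formula (14) shows that the plug-in estimate tends almost surely to
$$\big(\|\hat a_1\|^2+(\hat b_1)_+^2\big)^{1/2},$$
which has order $\sigma\sqrt n$ with high probability. For $\beta<1$, the corrected estimator in the proof of Theorem 3.6 therefore improves the worst-case error by a power of $n$. For $\beta>1$, no estimator improves its order.
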